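\documentclass[a4paper,10pt]{amsart}
\usepackage{amsthm,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\V}{\mathsf{V}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\Err}{\mathrm{Err}}
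\newcommand{\clip}{\mathrm{clip}}
\newcommand{\slot}{{\,\cdot\,}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\newcommand{\para}[1]{\medskip\noindent\textbf{#1.}}

\title[Operator learning with unbounded weights]{Operator Learning with Unbounded Weights:\\ Fixed-Size ReLU Fourier Neural Operators are Universal on Generic Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Entropy arguments show that Fourier neural operators (FNO) need exponentially many parameters to approximate Lipschitz operators, provided that the weights grow at most exponentially with the model size. We ask whether this proviso is needed for the ReLU activation, for which the corresponding finite-dimensional lower bounds allow arbitrary weights. It is needed, and the reason lies in the inputs. After a generic rotation of any compact input set, which leaves its metric entropy unchanged, a ReLU FNO with five free parameters approximates every continuous functional to every accuracy. For inputs of Sobolev smoothness $s$, one fixed ReLU FNO is universal, both uniformly and in expectation, after almost every linear perturbation of smoothness $t<s$. The number of bits it uses on Lipschitz operators matches the entropy lower bound up to constants. The threshold is sharp: after a small perturbation of a Sobolev ball of smoothness $t\ge s$, no fixed ReLU FNO is universal. In one spatial dimension and at bounded depth, exponentially many parameters are then necessary, however large the weights.
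\end{abstract}

\maketitle

\section{Introduction}

A neural operator is a parametrized map between function spaces, fitted to reproduce an operator of interest such as the solution operator of a differential equation. One of the most widely used is the Fourier neural operator (FNO) \cite{Li}. FNOs are universal approximators when their size is allowed to grow \cite{KLM,LLS}. How fast it must grow with the accuracy $\epsilon$ is the question of \emph{parametric complexity}.

For Lipschitz operators, the answer depends on the architecture. Models built from a linear encoder and a ReLU network need exponential size, whatever their weights \cite{LS}; see \cite{LiuShen} for recent bounds of this kind. Super-expressive activations or nested networks reduce the size to a power of $\epsilon^{-1}$ \cite{SSZ}. In finite dimensions, specially designed activations even give universality at a fixed size \cite{MP,Yar}, and recent constructions do so with an optimal number of bits \cite{CWW}.

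The present work starts from two lower bounds for the FNO.
\begin{enumerate}[(i)]
\item Lanthaler and Stuart \cite{LS} consider ReLU FNOs \emph{on a grid}. They allow arbitrary weights, and show that the product of grid size and model size must be exponential in a power of $\epsilon^{-1}$.
\item Lanthaler \cite[Thm.~2.19]{Lan} considers FNOs \emph{in the continuum}, with any Lipschitz activation, on any compact input set with metric entropy $\gtrsim\epsilon^{-1/\alpha}$. A generic Lipschitz operator then cannot be approximated at a rate $\log(q)^{-\gamma}$, $\gamma>\alpha$, by FNOs with $q$ parameters of magnitude at most $\exp(q)$.
\end{enumerate}
Some bound on the weights is to be expected in (ii), since that result covers super-expressive activations. For ReLU one would guess that the bound is an artefact of the proof, because the VC dimension of a ReLU network is controlled by its size alone \cite{BHLM}. We therefore ask:
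\begin{quote}
\emph{Does the curse of parametric complexity hold for the continuum ReLU FNO without a bound on the weights? If not, on which inputs does it fail?}
\end{quote}
We show that it fails, in the strongest possible way, on generic inputs. The reason is that an FNO integrates over space. If $u(x)$ depends linearly on some underlying data, then $\int\sigma(u(x)-b)\,dx$ is a shallow network in those data, with one neuron for each point $x$. The fine scales of generic inputs contain a copy of every such network, and large weights can select any one of them.

\para{Main contributions}
\begin{itemize}
\item A ReLU FNO with one hidden layer and five free parameters is universal on a generic rotation of any compact input set. The weight bound in (ii) therefore cannot be dropped, even for ReLU (Theorem \ref{thm:five}).
\item For inputs in $H^s$, one fixed ReLU FNO is universal after almost every perturbation of smoothness $t<s$. It attains the information-theoretic lower bound of \cite{Lan} up to constants, both uniformly and in expectation (Theorems \ref{thm:smooth} and \ref{thm:bits}).
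\item On Sobolev balls we prove lower bounds for continuum FNOs with unrestricted weights. They show that the threshold $t=s$ is sharp (Theorem \ref{thm:lower} and Corollary \ref{cor:threshold}).
\end{itemize}

The closest earlier work known to us is by Petersen and Sepliarskaia \cite{PS}. They show that averaging a ReLU over an infinite group can give a two-parameter family infinite VC dimension, for a specially chosen convolution kernel. Our kernels are band-limited or absent, and our conclusion is density with optimal bit complexity. Writing a network as an integral over neurons goes back to Barron \cite{Bar}, and the Baire argument follows the pattern for universal families \cite{GE}. The lower bounds use the methods of Warren \cite{War} and Karpinski and Macintyre \cite{KM}; see \cite{Kra} for o-minimality in the setting of finite networks.

\para{Overview}
Section \ref{sec:main} states the main results and reduces them to four propositions. Section \ref{sec:store} shows how networks are stored in the inputs, and Section \ref{sec:lower} contains the lower bounds. Section \ref{sec:conclusion} discusses what remains open. Two technical lemmas are proved in the appendices.

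\section{Main Results}\label{sec:main}

\subsection{Setting}
Let $\cX=L^2(\T^d;\R)$ with norm $\Vert\slot\Vert$, where $\T^d=\R^d/\Z^d$. We write $e_k(x)=e^{2\pi i k\cdot x}$, $\Vert u\Vert_{H^s}^2=\sum_k(1+|k|^2)^s|\hat u(k)|^2$ and $\sigma(z)=\max(z,0)$. Further notation is collected in Table \ref{tab:notation}. Every element of $\Lip_1(\cD)$, $\cD\subset\cX$, extends to an element of $\Lip_1(\cX)$. Multiples of such functionals are dense in $C(\cK)$ for compact $\cK$, and in $L^p(\mu)$ for $p<\infty$. All measures are Borel probability measures on $\cX$, and all cubes are axis-parallel.

\begin{table}[ht]
\begin{tabular}{c|l}
Notation & Meaning\\ \hline
$\Lip_1(\cD)$ & $1$-Lipschitz functionals $\cG:\cD\to[-1,1]$\\
$\cN(\A;\epsilon)$, $\cH(\A;\epsilon)$ & covering number of $\A$ and its logarithm to base $2$\\
$\cB_R$ & Sobolev ball $\{\Vert u\Vert_{H^s}\le R\}$, compact in $\cX$ for $s>0$\\
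$\cT_m$ & real trigonometric polynomials with frequencies $|k|_\infty\le m$\\
$\cS_t$, $\Vert\slot\Vert_t$ & Hilbert--Schmidt operators $\cX\to H^t$, and their norm\\
$\cK_S$, $\mu_S$ & images of $\cK$ and $\mu$ under $I+S$\\
$\clip_\rho$ & truncation of a real number to $[-\rho,\rho]$
\end{tabular}
\caption{Notation used throughout.}\label{tab:notation}
\end{table}

\para{The architecture}
As in \cite[\S2.6]{Lan}, we consider output-averaged FNOs. An \emph{architecture} is a choice of depth $L$, width $d_c$ and Fourier cut-off $\kappa$. Its \emph{realizations} are the functionals $\Phi(u;\theta)=\int_{\T^d}\mathsf Qv_L(x)\,dx$, where $v_0=\mathsf Pu$ and
\[
v_\ell=\sigma\Big(W_\ell v_{\ell-1}+\sum_{|k|_\infty<\kappa}\big(\hat P_{\ell,k}\,\hat v_{\ell-1}(k)+\hat b_{\ell,k}\big)e_k\Big),\qquad \ell=1,\dots,L.
\]
Here $\mathsf P$, $\mathsf Q$ and $W_\ell$ are real matrices, and the coefficients for $-k$ are the conjugates of those for $k$. The vector $\theta\in\R^q$ collects all real and imaginary parts, so that $L,d_c,\kappa\le q$. We allow non-constant biases because otherwise $\Phi$ is translation invariant, which makes lower bounds on Sobolev balls trivial. Theorem \ref{thm:five} uses only constant biases.

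Induction over the layers gives a constant $C$, depending on the architecture, such that for $M\ge2$ and $\theta,\theta'\in[-M,M]^q$,
\begin{equation}\label{eq:stable}
|\Phi(u;\theta)-\Phi(u';\theta')|\le M^C\big(\Vert u-u'\Vert+(1+\Vert u\Vert)\Vert\theta-\theta'\Vert_\infty\big).
\end{equation}
For a class $\A$ in a normed space $\V$ and a set $\Theta\subset\R^q$, put
\[
\Err(\A;\Phi,\Theta)_\V=\sup_{\cG\in\A}\inf_{\theta\in\Theta}\Vert\cG-\Phi(\slot;\theta)\Vert_\V .
\]

\subsection{Five parameters suffice after a generic rotation}
Consider the family
\[
\Phi_0(u;\theta)=\int_{\T^d}\big[c+a_+\sigma(u(x)-b_+)-a_-\sigma(u(x)-b_-)\big]\,dx,\qquad\theta=(c,a_\pm,b_\pm)\in\R^5 .
\]
It is realized with $L=1$, $d_c=3$ and $\kappa=1$. Since $\clip_\rho(y)=\sigma(y+\rho)-\sigma(y-\rho)-\sigma(\rho)$, the family $\clip_\rho\circ\Phi_0$ is realized with one more layer, which averages by means of the zero mode.

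The orthogonal group of $\cX$ is complete in the operator norm. As usual, a property is \emph{generic} if it holds on a residual set.

\begin{theorem}\label{thm:five}
\leavevmode
\begin{enumerate}[(a)]
\item Let $\cK\subset\cX$ be compact. For generic orthogonal $U$, the family $\{\Phi_0(\slot;\theta):\theta\in\R^5\}$ is dense in $C(U\cK)$.
\item Let $\mu$ be any measure. For generic orthogonal $U$, the family $\{\clip_\rho\circ\Phi_0(\slot;\theta):\theta\in\R^5,\ \rho>0\}$ is dense in $L^p(U_\#\mu)$ for all $1\le p<\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\cG_1,\cG_2,\dots$ be multiples of elements of $\Lip_1(\cX)$ that are dense in $C(\cK)$. By \eqref{eq:stable}, the sets
\[
\cO_{i,n}=\Big\{U:\ \inf_\theta\sup_{u\in\cK}|\cG_i(u)-\Phi_0(Uu;\theta)|<1/n\Big\}
\]
are open. Given $U_0$, Proposition \ref{prop:rotate} below, applied to $U_0\cK$ and a multiple of $\cG_i\circ U_0^{-1}$, provides $U$ arbitrarily close to $I$ with $UU_0\in\cO_{i,n}$. So these sets are dense, and (a) holds on their intersection.

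For (b), choose compact sets $\cK_n$ with $\mu(\cK_n)\to1$, and intersect the residual sets given by (a). A bounded continuous $\cG$ is approximated uniformly on $U\cK_n$, and clipping at $\rho=\sup|\cG|$ bounds the error elsewhere.
\end{proof}

The set $U\cK$ has the same metric entropy as $\cK$. Hence \cite[Thm.~2.19]{Lan} applies to $U\cK$ whenever it applies to $\cK$, and it becomes false for ReLU if the weight bound is omitted. Likewise, if $\mu$ satisfies \cite[Assumption~2.10]{Lan}, then so does $U_\#\mu$, with the same eigenvalues and the same laws of the coefficients. Only the Karhunen--Lo\`eve basis has changed.

\subsection{Smooth perturbations and optimal bit complexity}
A rotation may destroy the smoothness of the inputs, and Theorem \ref{thm:five} says nothing about the size of the weights. To address both points, we replace $u$ by $u+Su$ with $S\in\cS_t$.

Following \cite{HSY}, a subset of $\cS_t$ is \emph{prevalent} if it contains a Borel set $\mathcal P$ with the following property: some compactly supported probability measure gives full mass to every translate of $\mathcal P$. We then speak of \emph{almost every} $S$. In finite dimensions this notion means Lebesgue almost every, and prevalent sets are always dense \cite{HSY}.

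\begin{theorem}\label{thm:smooth}
Let $0\le t<s$. There is an architecture $\Phi_*$ of depth five, depending only on $d$ and $s$, such that the following holds for all $S$ in a residual and prevalent subset of $\cS_t$. The realizations of $\Phi_*$ are
\begin{enumerate}[(a)]
\item dense in $C(\cK_S)$, for every compact $\cK\subset\cX$ that is bounded in $H^s$;
\item dense in $L^p(\mu_S)$, for every $1\le p<\infty$ and every $\mu$ with $\mu(H^s)=1$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $i\ge2$, choose finitely many $\cG\in\Lip_1(\cX)$ forming a $1/i$-net of $\Lip_1(\cB_i)$. For each of them, consider the set of $S$ for which some $\theta$ satisfies $|\Phi_*(\slot;\theta)|\le1$ and
\[
\sup_{u\in\cB_i}|\cG(u)-\Phi_*(u+Su;\theta)|<1/i .
\]
This set is open by \eqref{eq:stable}. Apply Proposition \ref{prop:store} below to a list in which every triple $(\cG,i,1/i)$ occurs infinitely often. It shows that the intersection of these countably many open sets is prevalent, hence a dense $G_\delta$.

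For $S$ in this intersection, every $\cG\in\Lip_1(\cX)$ is a limit of functionals $\Phi_*((I+S)\slot;\theta)$ bounded by $1$, uniformly on each $\cB_R$. Rescaling $\mathsf Q$ gives the multiples of $\cG$. So the functionals $\Phi_*((I+S)\slot;\theta)$ are dense in $C(\cK)$ and in $L^p(\mu)$. Finally, composition with $I+S$ embeds $C(\cK_S)$ and $L^p(\mu_S)$ isometrically into these spaces.
\end{proof}

For the quantitative version, fix one of the two settings of \cite{Lan}:
\begin{itemize}
\item \emph{Uniform approximation.} The set $\cK$ is compact and bounded in $H^s$, and $\A_S=\Lip_1(\cK_S)$, $\V_S=C(\cK_S)$.
\item \emph{Approximation in expectation.} We have $1\le p<\infty$ and $\int\Vert u\Vert_{H^s}^p\,d\mu<\infty$, and $\A_S=\Lip_1(\cX)$, $\V_S=L^p(\mu_S)$.
\end{itemize}
Any encoding of $\A_S$ to accuracy $\epsilon$ needs at least $\cH(\A_S;\epsilon)_{\V_S}$ bits \cite[Prop.~2.7]{Lan}. The fixed-point parameters $\Theta_B=(2^{-B}\Z\cap[-2^B,2^B])^q$ of $\Phi_*$ occupy $O(B)$ bits.

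\begin{theorem}\label{thm:bits}
Let $0\le t<s$. In either setting there is a constant $C$ with the following property. For almost every $S\in\cS_t$ with $\Vert S\Vert_t\le1/2$, and all $0<\epsilon\le\epsilon_0(S)$, we have $\Err(\A_S;\Phi_*,\Theta_B)_{\V_S}\le\epsilon$ for some
\[
B\le C\Big(\cH(\A_S;\epsilon/100)_{\V_S}+\epsilon^{-2-2d/s}\Big).
\]
\end{theorem}

Under the hypotheses of \cite[Thms.~2.8 and 2.11]{Lan} the entropy is exponentially large, so the algebraic term is negligible.

\begin{proof}
Write $\A,\V$ for the spaces with $S=0$, and put $\delta_i=2^{-i}$. Choose $R_i=C2^i$ so that $\cK\subset\cB_{R_i}$, respectively $\mu(\cX\setminus\cB_{R_i})\le\delta_i^p$. By the Arzel\`a--Ascoli theorem, $\A$ is totally bounded in $\V$. It has a $\delta_i$-net in $\Lip_1(\cX)$ with at most $\cN(\A;\delta_i/2)_\V$ elements.

List the triples $(\cG,R_i,\delta_i)$, with $\cG$ in the $i$-th net, in order of increasing $i$. Those of level $i$ have indices $i\le j\le i\,\cN(\A;\delta_i/2)_\V$. By Proposition \ref{prop:store}, for almost every $S$ and all large $i$, every element of $\A$ lies within $\delta_i+3\delta_i$ of a functional $\Phi_*((I+S)\slot;\theta)$ with
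\[
\log\Vert\theta\Vert_\infty\le C\big(\cH(\A;\delta_i/2)_\V+\delta_i^{-2-2d/s}\big).
\]
If $\Vert S\Vert_t\le1/2$, then $I+S$ and its inverse are $2$-Lipschitz on $\cX$. Composition with $I+S$ is then an isometry of $\V_S$ onto $\V$ which maps $\A_S$ into $2\A$, and its inverse maps $\A$ into $2\A_S$. Thus $\cH(\A;\delta)_\V\le\cH(\A_S;\delta/2)_{\V_S}$, and after doubling $\mathsf Q$ we approximate $\A_S$ within $8\delta_i$.

By \eqref{eq:stable}, rounding $\theta$ to $\Theta_B$ adds an error of at most $\delta_i$ if $B$ is a large multiple of the last displayed bound. Take the least $i$ with $9\delta_i\le\epsilon$, so that $\delta_i/4>\epsilon/100$.
\end{proof}

\begin{example}[Sobolev balls]
Let $\cK=\cB_1$, for which $\cH(\cK;\epsilon)\asymp\epsilon^{-d/s}$. Then $\log\cH(\A_S;\epsilon)\asymp\epsilon^{-d/s}$. The lower bound is \cite[Prop.~3.2]{Lan}, and the upper bound follows by rounding function values on a net of $\cK_S$.

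Let $M(\epsilon)$ be the infimal bound on the weights with which $\Phi_*$ achieves accuracy $\epsilon$ on $\A_S$. Theorem \ref{thm:bits} bounds it from above, and \eqref{eq:stable} gives $\cH(\A_S;2\epsilon)\le C\log(M(\epsilon)/\epsilon)$. For almost every $S$ with $\Vert S\Vert_t\le1/2$, therefore,
\[
\log\log M(\epsilon)\asymp\epsilon^{-d/s}.
\]
In particular, \cite[Thm.~2.19]{Lan} already fails for ReLU if the weight bound $\exp(q)$ is relaxed to $\exp\exp(\log(q)^{1+\delta})$, for any $\delta>0$.
\end{example}

\begin{example}[Gaussian fields]
Let $\mu$ be the centered Gaussian measure with covariance $(1-\Delta)^{-\beta}$, and let $0\le t<s<\beta-d/2$. If $\Vert S\Vert_t\le1/2$, then $\mu_S$ is Gaussian, its samples lie in $H^t$, and its covariance eigenvalues agree with those of $\mu$ up to a factor $4$. For almost every such $S$, the single architecture $\Phi_*$ is dense in $L^p(\mu_S)$.
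\end{example}

\subsection{The smoothness threshold}
The perturbation in Theorem \ref{thm:smooth} cannot be dispensed with.

\begin{theorem}\label{thm:lower}
Let $s,\rho>0$, and let $\cK\subset\cX$ be a compact set containing $\cB_\rho$.
\begin{enumerate}[(a)]
\item Every architecture satisfies $\Err(\Lip_1(\cK);\Phi,\R^q)_{C(\cK)}>0$.
\item Let $d=1$. There are $c,\epsilon_0>0$, depending only on $s$ and $\rho$, such that $\Err(\Lip_1(\cK);\Phi,\R^q)_{C(\cK)}\le\epsilon\le\epsilon_0$ implies
\[
L\log(q/\epsilon)\ge c\,\epsilon^{-1/s}.
\]
In particular, at bounded depth $q$ is exponential in $\epsilon^{-1/s}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) The functional $\cG(u)=N^{-1}\sin(N\int u)$ belongs to $\Lip_1(\cK)$ for $N\ge1$. A realization within distance less than $1/N$ of $\cG$ changes sign at least $2\rho N/\pi-2$ times along the constant inputs in $[-\rho,\rho]$. For large $N$ this contradicts Proposition \ref{prop:tame}.

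(b) Let $n\asymp\epsilon^{-1/s}$ be the largest integer with $r:=\rho(1+n^2)^{-s/2}>4\epsilon$. The $L^2$-ball of radius $r$ in $\cT_n$ lies in $\cK$. By comparison of volumes, it contains $2^{2n+1}$ points at mutual distance at least $r/2$. Any choice of values $\pm r/4$ at these points extends to an element of $\Lip_1(\cK)$. Hence $\Phi$ realizes every sign pattern on them, and Proposition \ref{prop:vc} gives $2^{2n+1}\le(q+n)^{CL}$.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $\cK=\cB_1$, and consider $S\in\cS_t$ with $\Vert S\Vert_t\le1/2$. If $t<s$, then one fixed architecture is dense in $C(\cK_S)$ for almost every $S$. If $t\ge s$, then for no such $S$ is any fixed architecture dense, and for $d=1$ the bound of Theorem \ref{thm:lower}(b) holds on $\cK_S$.
\end{corollary}

\begin{proof}
The first claim is Theorem \ref{thm:smooth}. If $t\ge s$, then $S$ has norm at most $1/2$ on $H^s$, so $\cK_S\supset\cB_{1/2}$.
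\end{proof}

\section{Storing networks in the inputs}\label{sec:store}

\subsection{Networks as profiles}
A \emph{profile} is a function $F\in C_c^\infty((0,1)^d;\cX)$ with values in a finite-dimensional subspace. It defines a Lipschitz functional
\[
J_F(u)=\int_{(0,1)^d}\sigma\big(\langle u,F(z)\rangle-1\big)\,dz .
\]
The next lemma is a crude quantitative form of the universal approximation theorem.

\begin{lemma}\label{lem:profile}
Let $E\subset\cX$ have dimension $n\ge1$ and orthogonal projection $\Pi$. Let $\cG\in\Lip_1(\cX)$, $R\ge1$, $0<\epsilon\le1/2$ and $m\in\N$. There are $c\in\R$, $a>0$ and $E$-valued profiles $F^\pm$ such that
\[
\big|\cG(\Pi u)-c-a\big(J_{F^+}(u)-J_{F^-}(u)\big)\big|\le\epsilon\qquad\text{for }\Vert u\Vert\le R.
\]
Moreover $|c|,\,a,\,\Vert F^\pm\Vert_{C^m}\le(nR/\epsilon)^{Cn}$, where $C=C(d,m)$.
\end{lemma}

\begin{proof}
We may assume $u\in E\simeq\R^n$. Put $N=nR/\epsilon\ge2$. Extend $\cG$ from $[-R,R]^n$ by reflections to a $4R$-periodic, $1$-Lipschitz function. Convolution with a product of Fej\'er kernels of degree $D$ changes it by at most $CnRD^{-1/2}$, which is at most $\epsilon/3$ for some $D\le N^C$. The result is a sum of at most $(2D+1)^n$ terms $g(\langle u,f\rangle)$, where $\Vert f\Vert=1/R$, $|g|\le1$ and $\Lip(g)\le N^C$.

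For an integer $h\ge2$, let $g_h$ be the piecewise linear function on $[-1,1]$ with value $g(\pm(i-1)/h)$ at the knot $\pm i/h$, $1\le i\le h$. Then $|g-g_h|\le2\Lip(g)/h$, and
\[
g_h(\zeta)=g(0)+\sum_{\pm}\sum_{i=1}^{h-1}a_{\pm i}\,\sigma(\pm h\zeta/i-1),\qquad|a_{\pm i}|\le2\Lip(g).
\]
For a suitable $h\le N^{Cn}$, it follows that $\cG$ is within $2\epsilon/3$ of
\[
c+\sum_{i=1}^P\omega_iw_i\,\sigma(\langle u,f_i\rangle-1),\qquad\omega_i\in\{\pm1\},\quad w_i\ge0,
\]
where $|c|$, $P$, $w_i$ and $\Vert f_i\Vert$ are at most $N^{Cn}$.

Put $a=1+\sum_iw_i$, and choose disjoint parallel slabs in $(0,1)^d$ of volumes $w_i/a$. Let $F^\pm$ equal $f_i$ on the $i$-th slab if $\omega_i=\pm1$, and zero elsewhere. The last display is then exactly $c+a(J_{F^+}-J_{F^-})$.

Finally, set $F^\pm$ to zero within $2\delta$ of the boundary, and mollify at scale $\delta$. This changes $F^\pm$ on a set of measure at most $C(P+1)\delta$, and gives $\Vert F^\pm\Vert_{C^m}\le C\delta^{-m}\max_i\Vert f_i\Vert$. The resulting error is at most $Ca(P+1)\delta R\max_i\Vert f_i\Vert$, which is at most $\epsilon/3$ for some $\delta\ge N^{-Cn}$.
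\end{proof}

For a cube $Q=x_0+(0,r)^d$ in $\T^d$, define the finite-rank operator $S_{F,Q}$ by
\[
(S_{F,Q}u)(x)=\big\langle u,F\big((x-x_0)/r\big)\big\rangle\quad\text{on }Q,\qquad S_{F,Q}u=0\quad\text{off }Q.
\]
For $b>0$ and $0\le t\le m$ we have
\begin{equation}\label{eq:implant}
\int_Q\sigma(b\,S_{F,Q}u-b)\,dx=b\,r^dJ_F(u),\qquad\Vert S_{F,Q}\Vert_t\le Cr^{d/2-t}\Vert F\Vert_{C^m}.
\end{equation}
The identity is a change of variables. The inequality follows by scaling for $t=0$ and $t=m$, and by H\"older's inequality on the Fourier side for intermediate $t$.

\subsection{Rotations}
Here the profiles are stored in two tall, thin spikes. The FNO tells them apart by their heights.

\begin{proposition}\label{prop:rotate}
Let $\cK\subset\cX$ be compact, $\cG\in\Lip_1(\cX)$ and $0<\epsilon\le1/2$. There are an orthogonal $U$ and $\theta\in\R^5$ such that $\Vert U-I\Vert\le\epsilon$ and $\sup_{u\in\cK}|\cG(u)-\Phi_0(Uu;\theta)|\le\epsilon$.
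\end{proposition}

\begin{proof}
By compactness and Lemma \ref{lem:profile}, $\cG$ is within $\epsilon/2$ of $c+a(J_{F^+}-J_{F^-})$ on $\cK$, for profiles with values in a finite-dimensional space $E$. Constants below may depend on these data and on $\cK$, but not on the small numbers $\eta,r>0$.

Choose disjoint cubes $Q^\pm$ of sides $r_+=r$ and $r_-=r^2$, and put
\[
b_\pm=\eta\,r_\pm^{-d/2},\qquad N_\pm=b_\pm r_\pm^d=\eta^2/b_\pm,\qquad S=b_+S_{F^+,Q^+}+b_-S_{F^-,Q^-}.
\]
Then $\Vert S\Vert\le C\eta$, and $S^*$ has range in $E$. The operator $A=S-S^*$ is skew-adjoint, so $U=e^A$ is orthogonal and $\Vert U-I\Vert\le C\eta$. With $\tilde u=\int_0^1e^{\tau A}u\,d\tau$ we have $Uu-u=A\tilde u$. Thus, for $u\in\cK$,
\[
Uu=w+S\tilde u,\qquad w:=u-S^*\tilde u,\qquad\Vert\tilde u-u\Vert\le C\eta .
\]
All these $w$ lie in the sum of $\cK$ and a fixed ball of $E$. This set is compact, so the functions $w^2$ are uniformly integrable.

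Fix $\eta$ and let $r\to0$. The following estimates are uniform in $u\in\cK$. First,
\begin{align*}
\int_{Q^\pm}|w|&\le\eta^{-1}N_\pm\Vert w\Vert_{L^2(Q^\pm)}=o(N_\pm),\\
\int_{\T^d}\sigma(w-b_\pm/2)&\le\frac{2}{b_\pm}\int_{\{w>b_\pm/2\}}w^2=o(N_\pm).
\end{align*}
By the first estimate and \eqref{eq:implant}, $\int_{Q^\pm}\sigma(Uu-b_\pm)=N_\pm(J_{F^\pm}(\tilde u)+o(1))$.

Off $Q^+$ we have $\sigma(Uu-b_+)\le\sigma(w-b_+)+|S\tilde u|1_{Q^-}$. Its integral is $o(N_+)+O(N_-)=o(N_+)$. Off $Q^-$ we have $|S\tilde u|\le Cb_+\le b_-/2$ for small $r$. There $\sigma(Uu-b_-)\le\sigma(w-b_-/2)$, with integral $o(N_-)$.

With $a_\pm=a/N_\pm$ we conclude that
\[
\Phi_0(Uu;\theta)=c+a\big(J_{F^+}(u)-J_{F^-}(u)\big)+O(\eta)+o(1).
\]
It remains to choose first $\eta$ and then $r$ small enough.
\end{proof}

\subsection{Smooth perturbations}
Fix $0\le t<s$ and $m=\lceil s\rceil$. In this subsection and in the appendices, constants depend only on $d$, $s$ and $t$.

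A smooth perturbation cannot produce spikes. We instead store each profile in a ripple of small amplitude, and let the FNO subtract the surrounding input before reading it. Write $E_Q(w)=\inf_{T\in\cT_m}\Vert w-T\Vert_{L^2(Q)}$. The following estimates are of standard type; Appendix \ref{app:local} contains a proof.

\begin{lemma}\label{lem:local}
Let $Q$ be a cube of side $r\le1$.
\begin{enumerate}[(a)]
\item If $Q'\subset Q$ is a cube of side $r'$, then $\Vert T\Vert_{L^2(Q)}\le(Cr/r')^C\Vert T\Vert_{L^2(Q')}$ for all $T\in\cT_m$.
\item If $r\le1/4$, then
\[
E_Q(w)\le Cr^s\Vert w\Vert_{H^s},\qquad\int_{\T^d}E_{y+Q}(w)^2\,dy\le Cr^{d+2t}\Vert w\Vert_{H^t}^2 .
\]
\end{enumerate}
\end{lemma}

Let $Q^0,Q^+,Q^-$ be cubes of side $r\le1/4$. For $v\in\cX$, let $T_v\in\cT_m$ be the best approximation of $v$ in $L^2(Q^0)$. For real $c,\beta,b$, define the \emph{read-out functional}
\begin{equation}\label{eq:readout}
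\Psi(v)=\clip_1\Big(c+\beta\int_{Q^+}\sigma(v-T_v-b)-\beta\int_{Q^-}\sigma(v-T_v-b)\Big).
\end{equation}

\begin{lemma}[Read-out lemma]\label{lem:readout}
There is an architecture $\Phi_*$ of depth five, depending only on $d$ and $m$, with the following property. If $\Lambda\ge\max(1/r,|c|,|\beta|,|b|)$, then some $\theta$ with $\Vert\theta\Vert_\infty\le\Lambda^C$ satisfies $|\Phi_*(\slot;\theta)|\le1$ on $\cX$ and
\[
|\Phi_*(v;\theta)-\Psi(v)|\le1/\Lambda\qquad\text{for }\Vert v\Vert\le\Lambda .
\]
\end{lemma}

The proof is given in Appendix \ref{app:readout}. We can now state the main technical result. Almost every perturbation stores a prescribed countable list of functionals, and retrieving the $j$-th one costs about $\log j$ bits.

\begin{proposition}\label{prop:store}
Let $\cG_j\in\Lip_1(\cX)$, $R_j\ge1$ and $0<\epsilon_j\le1/2$ for $j\in\N$. Put
\[
\Lambda_j=j\exp\big((R_j/\epsilon_j)^{1+d/s}\big).
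\]
For almost every $S\in\cS_t$ and all $j\ge j_0(S)$, there is $\theta_j$ with $\Vert\theta_j\Vert_\infty\le\Lambda_j^C$ and $|\Phi_*(\slot;\theta_j)|\le1$, such that
\[
\sup_{u\in\cB_{R_j}}|\cG_j(u)-\Phi_*(u+Su;\theta_j)|<\epsilon_j .
\]
\end{proposition}

\begin{proof}
For each $j$, the set of $S$ admitting such a $\theta_j$ is open by \eqref{eq:stable}. So the set of $S$ described in the proposition is Borel. Note that $\Lambda_j\ge\max(7j,R_j,1/\epsilon_j)$.

\emph{Step 1: Profiles.} Let $\Pi$ be the projection onto the frequencies $|k|\le(4R_j/\epsilon_j)^{1/s}$. Its rank is at most $C(R_j/\epsilon_j)^{d/s}$, and $\Vert u-\Pi u\Vert\le\epsilon_j/4$ on $\cB_{R_j}$. Lemma \ref{lem:profile} gives $c_j,a_j,F_j^\pm$ with $|c_j|,\,a_j,\,\Vert F_j^\pm\Vert_{C^m}\le\Lambda_j^{C_0}$ and
\begin{equation}\label{eq:step1}
\big|\cG_j-c_j-a_j(J_{F_j^+}-J_{F_j^-})\big|\le\epsilon_j/2\qquad\text{on }\cB_{R_j}.
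\end{equation}

\emph{Step 2: The probe.} Put $\gamma=\frac12\min(s-t,d/2)$, fix $\vartheta\ge8$ with $\vartheta\gamma/2\ge C_0+3$, and let
\[
r_j=\Lambda_j^{-\vartheta},\qquad b_j=r_j^{\,t-d/2+\gamma}.
\]
Since $\sum_j3r_j<1/4$, there are pairwise disjoint cubes $Q_j$ of side $3r_j$. Choose disjoint cubes $Q_j^0,Q_j^+,Q_j^-\subset Q_j$ of side $r_j$, and define
\[
S^y=\sum_jb_j\big(S_{F_j^+,\,y+Q_j^+}+S_{F_j^-,\,y+Q_j^-}\big),\qquad y\in\T^d .
\]
By \eqref{eq:implant}, the $j$-th term has norm at most $Cr_j^\gamma\Lambda_j^{C_0}\le Cj^{-2}$ in $\cS_t$. So $y\mapsto S^y$ is continuous into $\cS_t$, and the law of $S^y$ for uniform $y$ has compact support. It suffices to fix an arbitrary $S_0\in\cS_t$ and prove the conclusion for $S=S_0+S^y$, for almost every $y$.

\emph{Step 3: The background is locally small.} Let $(f_i)$ be an orthonormal basis of $\cX$, and put $\rho_j(y)^2=\sum_iE_{y+Q_j}(S_0f_i)^2$. Since $E_Q$ is a continuous seminorm, $E_{y+Q_j}(S_0u)\le\rho_j(y)\Vert u\Vert$. Lemma \ref{lem:local}(b) and $d-3\gamma\ge1/4$ give
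\[
\sum_j r_j^{-2t-3\gamma}\int_{\T^d}\rho_j(y)^2\,dy\le C\Vert S_0\Vert_t^2\sum_jr_j^{\,d-3\gamma}<\infty .
\]
For almost every $y$, therefore, $\rho_j(y)\le r_j^{t+3\gamma/2}$ for all large $j$. Fix such $y$ and $j$. For $u\in\cB_{R_j}$ put $w=u+S_0u$. By Lemma \ref{lem:local}(b) and $s\ge t+2\gamma$,
\begin{equation}\label{eq:background}
E_{y+Q_j}(w)\le CR_j\,r_j^{\,t+3\gamma/2}.
\end{equation}

\emph{Step 4: Reading the profiles.} Let $v=u+Su=w+S^yu$. Consider \eqref{eq:readout} with the cubes $y+Q_j^0$ and $y+Q_j^\pm$, and with $c=c_j$, $b=b_j$ and $\beta=a_j/(b_jr_j^d)$. On $y+Q_j^0$ we have $v=w$, so $T_v=T_w$.

Let $T$ attain $E_{y+Q_j}(w)$. Then $T-T_w$ is the orthogonal projection of $T-w$ onto $\cT_m$ in $L^2(y+Q_j^0)$. Lemma \ref{lem:local}(a) therefore yields
\[
\Vert w-T_v\Vert_{L^2(y+Q_j)}\le CE_{y+Q_j}(w).
\]
On $y+Q_j^\pm$, only the term with profile $F_j^\pm$ contributes to $S^yu$. By \eqref{eq:implant}, the Cauchy--Schwarz inequality and \eqref{eq:background},
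\[
\Big|\frac1{b_jr_j^d}\int_{y+Q_j^\pm}\sigma(v-T_v-b_j)-J_{F_j^\pm}(u)\Big|\le\frac{\Vert w-T_v\Vert_{L^2(y+Q_j)}}{b_jr_j^{d/2}}\le CR_j\,r_j^{\gamma/2}.
\]
After multiplication by $a_j$, the right-hand side is at most $C\Lambda_j^{-2}$, and hence at most $\epsilon_j/8$ for large $j$. Together with \eqref{eq:step1} and $|\cG_j|\le1$, this gives $|\Psi(v)-\cG_j(u)|\le3\epsilon_j/4$.

Finally, apply Lemma \ref{lem:readout} with $\Lambda=\Lambda_j^{C_1}$. For a sufficiently large constant $C_1$ and all large $j$, this number dominates $1/r_j$, $|c_j|$, $\beta$, $b_j$ and $\Vert v\Vert\le(1+\Vert S\Vert_t)R_j$, and it satisfies $1/\Lambda<\epsilon_j/4$.
\end{proof}

\section{Lower bounds without a weight bound}\label{sec:lower}

A Sobolev ball contains many trigonometric polynomials. These have no fine scales, and on them the FNO is tame.

\begin{proposition}\label{prop:tame}
For every architecture, the number of sign changes of $\xi\mapsto\Phi(\xi;\theta)$ along the constant inputs $\xi\in\R$ is bounded independently of $\theta\in\R^q$.
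\end{proposition}

\begin{proof}
We use two known facts. The structure $\R_{\mathrm{an,exp}}$ is o-minimal \cite{DM}. Parameter integrals of globally subanalytic functions, when they exist for all parameter values, are definable in it \cite[Thm.~1.3]{CM}.

Let $z_\ell$ collect the Fourier coefficients $\hat v_\ell(k)$, $|k|_\infty<\kappa$. The value $v_\ell(x)$ is a continuous semialgebraic function of $(\xi,\theta,z_0,\dots,z_{\ell-1})$ and of $\cos2\pi x_i$, $\sin2\pi x_i$. It is therefore globally subanalytic for $x\in[0,1]^d$, and $z_\ell$ is a definable function of $(\xi,\theta,z_0,\dots,z_{\ell-1})$. By composition, $\Phi(\xi;\theta)$ is definable. In an o-minimal structure, the fibers of a definable set have a uniformly bounded number of connected components. Apply this to $\{(\xi,\theta):\Phi(\xi;\theta)>0\}$.
\end{proof}

For $d=1$ we can make this quantitative with Khovanskii's theorem, in the form of \cite[Cor.~3.3]{GV}. Recall that analytic functions $g_1,\dots,g_r$ on $\R^\nu$ form a Pfaffian chain of degree $\alpha$ if each first derivative of $g_i$ is a polynomial of degree at most $\alpha$ in the coordinates and $g_1,\dots,g_i$. The common zero set of finitely many polynomials of degree at most $\beta$ in the coordinates and the $g_i$ then has at most
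\begin{equation}\label{eq:khov}
2^{r^2+1}\big(2\nu(\alpha+\beta)\big)^{\nu+r}
\end{equation}
connected components.

\begin{proposition}\label{prop:vc}
Let $d=1$ and $n\ge1$. Suppose that an architecture of depth $L$ with $q$ parameters realizes all $2^N$ strict sign patterns on $u_1,\dots,u_N\in\cT_n$. Then $N\le(q+n)^{CL}$, for an absolute constant $C$.
\end{proposition}

\begin{proof}
Put $D=q+n$ and $f_i(\theta)=\Phi(u_i;\theta)$.

\emph{Step 1: Reduction to level sets.} For small $\delta_1,\dots,\delta_N>0$, the disjoint closed sets
\[
Y_\omega=\{\theta:\ \omega_if_i(\theta)\ge\delta_i\text{ for all }i\},\qquad\omega\in\{\pm1\}^N,
\]
are all nonempty. The $f_i$ are locally Lipschitz, so any $q+1$ of them map $\R^q$ onto a null set. We may thus choose the $\delta_i$ so that no $\theta$ satisfies $|f_i(\theta)|=\delta_i$ for $q+1$ indices.

Take a point of $Y_\omega$ at which the set $I$ of indices with equality is as large as possible. Then $|I|\le q$. Let
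\[
Z=\{\theta:\ f_i(\theta)=\omega_i\delta_i\text{ for }i\in I\}.
\]
The nonempty set $Z\cap Y_\omega$ is closed in $Z$. By maximality it is also open in $Z$, so it contains a component of $Z$. There are at most $(2N+1)^q$ sets $Z$ of this form. If each has at most $b_0$ components, then
\begin{equation}\label{eq:count}
2^N\le(2N+1)^q\,b_0 .
\end{equation}

\emph{Step 2: A Pfaffian description of $Z$.} A nonzero element of $\cT_D$ has at most $2D$ zeros in a period. By induction over the layers, for each input $u_i$ and each $\theta$ there are points
\[
-\tfrac12=x_0\le x_1\le\dots\le x_J=\tfrac12,\qquad J=(2Dq+1)^L,
\]
with the following property. On each $[x_{j-1},x_j]$, every pre-activation agrees with some $p\in\cT_D$ of constant sign. The neuron's output there is $\chi p$, where $\chi\in\{0,1\}$ and $(2\chi-1)p\ge0$.

Fix the values $\chi$ for all $i\in I$, all neurons and all intervals. As unknowns we take $\theta$, the coefficients of all the $p$, and the numbers $\tau_j=\tan(\pi x_j/2)$. The functions $(1+\tau_j^2)^{-1}$ and $\arctan\tau_j$ form a Pfaffian chain of degree $3$, and
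\[
x_j=\frac2\pi\arctan\tau_j,\qquad e^{2\pi ix_j}=\frac{(1+i\tau_j)^4}{(1+\tau_j^2)^2}.
\]
Each integral $\int_{x_{j-1}}^{x_j}\chi p\,e_{-k}$ is thus a polynomial of degree $O(D)$ in the unknowns and the chain. So are the equations that determine each layer from the previous one, and the equations $f_i=\omega_i\delta_i$. We impose the ordering by $\tau_0=-1$, $\tau_J=1$ and $\tau_j-\tau_{j-1}=y_j^2$, with new unknowns $y_j$.

It remains to impose the signs. With $\tau=\tan(\pi x/2)$ we have $p(x)=P(\tau)/(1+\tau^2)^{2D}$, where $P$ has degree at most $4D$ and depends linearly on $p$. By the Markov--Luk\'acs theorem \cite[Thm.~1.21.1]{Sz}, the condition $(2\chi-1)p\ge0$ on $[x_{j-1},x_j]$ is equivalent to an identity
\[
(2\chi-1)P\big((1-\lambda)\tau_{j-1}+\lambda\tau_j\big)=A_1(\lambda)^2+\lambda(1-\lambda)A_2(\lambda)^2,
\]
for real polynomials $A_1,A_2$ of degrees at most $2D$ and $2D-1$. We add their coefficients to the unknowns and equate the coefficients of each power of $\lambda$.

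Every $\theta\in Z$ extends to a solution of this system for some choice of the $\chi$. Conversely, in any solution the $p$ are the true pre-activations, by induction over the layers, and so $\theta\in Z$. Thus $Z$ is the union of the projections of these solution sets.

\emph{Step 3: Counting.} The number of unknowns, the length of the chain and the number of symbols $\chi$ are all at most $D^{CL}$. By \eqref{eq:khov}, $\log_2b_0\le D^{CL}$ for a larger $C$. Then \eqref{eq:count} gives $N\le q\log_2(2N+1)+D^{CL}$, which implies the claim.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The number of bits needed to approximate Lipschitz operators depends only on the metric geometry of the inputs. The number of parameters that a ReLU FNO needs does not. On a Sobolev ball in one dimension it is exponential at every fixed depth, while on an arbitrarily close isometric copy of that ball five parameters suffice. The conclusion of \cite{Lan} describes a trade-off between the number of parameters and the number of bits per parameter. For almost every perturbation rougher than the inputs, its extreme point is attained by the standard FNO with the standard activation.

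These constructions do not make operator learning cheap. The weights have exponentially many bits, as they must, and they read the inputs at scales far below any feasible grid. This is consistent with the bound for discretized FNOs in \cite{LS}. The results show instead that a lower bound for continuum FNOs must restrict the weights or use more about the inputs than their entropy or covariance spectrum.

Two cases are not settled here. On unperturbed Sobolev balls, we have proved an exponential bound with unrestricted weights only for $d=1$ and bounded depth. For $d\ge2$ our bound is qualitative, and for unrestricted depth it does not exclude algebraic rates. We also do not know whether the curse holds without a weight bound for the unperturbed Gaussian measure with covariance $(1-\Delta)^{-\beta}$.

\appendix

\section{Local approximation by trigonometric polynomials}\label{app:local}

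\begin{proof}[Proof of Lemma \ref{lem:local}]
(a) By Fubini's theorem it suffices to treat $d=1$. Write $|T(x)|=|a|\prod_j|e^{2\pi ix}-z_j|$, with at most $2m$ factors. Each set $\{x:|e^{2\pi ix}-z_j|<r'/(4m)\}$ has measure at most $r'/(4m)$. Hence at least half of $Q'$ lies outside all of these sets. For $x$ in this part and any $x'\in Q$,
\[
|e^{2\pi ix'}-z_j|\le|e^{2\pi ix}-z_j|+2\pi r\le(1+8\pi mr/r')\,|e^{2\pi ix}-z_j| .
\]
Multiply over $j$, square, and integrate in $x$ and $x'$.

(b) We may assume that $Q$ is centered at $0$. On $Q$ use the coordinates $z_l=\sin2\pi x_l$, in which $e_k=\exp(i\sum_lk_l\arcsin z_l)$ and $|z_l|\le1/\sqrt2$. For $|k|\le1/r$, let $T_k$ be the Taylor polynomial of $e_k$ of degree $m$ in $z$. For $|k|>1/r$, let $T_k=0$. Each $T_k$ is a trigonometric polynomial of degree at most $m$, we have $T_{-k}=\overline{T_k}$, and
\[
\sup_Q|e_k-T_k|\le C\min(1,r|k|)^{m+1}.
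\]
Approximate $w$ by $\sum_k\hat w(k)T_k$. The frequencies $|k|>1/r$ contribute at most $r^s\Vert w\Vert_{H^s}$ to the error. By the Cauchy--Schwarz inequality, the others contribute at most
\[
Cr^{d/2+m+1}\Big(\sum_{|k|\le1/r}|k|^{2(m+1-s)}\Big)^{1/2}\Vert w\Vert_{H^s}\le Cr^s\Vert w\Vert_{H^s}.
\]
For the second estimate, approximate $w(y+\slot)$ on $Q$ by $\sum_k\hat w(k)e_k(y)T_k$. Parseval's identity in $y$ bounds the mean squared error by
\[
\sum_k|\hat w(k)|^2\Vert e_k-T_k\Vert_{L^2(Q)}^2\le Cr^d\sum_k|\hat w(k)|^2(r|k|)^{2t}.\qedhere
\]
\end{proof}

\section{Proof of the read-out lemma}\label{app:readout}

\begin{proof}[Proof of Lemma \ref{lem:readout}]
We first show how one layer restricts a function to a cube. For a cube $Q$ with center $y$ and side $r\le1/4$, put
\[
D_Q(x)=\sum_{i=1}^d\sigma\big(\cos\pi r-\cos2\pi(x_i-y_i)\big).
\]
This function vanishes on $Q$. At $\ell^\infty$-distance $\delta$ from $Q$ it is at least $2\sin(\pi r+\pi\delta)\sin(\pi\delta)\ge\delta^2$.

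For $M\ge1$ and $z\in\cX$, let $g_Q(z)=\sigma(z-MD_Q)$, which equals $\sigma(z)$ on $Q$. Within distance $\delta$ of $Q$ it is at most $|z|$, and this collar has measure at most $C\delta$. Further away it is at most $z^2/(M\delta^2)$. Taking $\delta=M^{-2/5}$ gives
\begin{equation}\label{eq:gate}
\Vert g_Q(z)-\sigma(z)1_Q\Vert_{L^1}\le C(1+\Vert z\Vert^2)M^{-1/5}.
\end{equation}
In particular, $[z]_Q:=g_Q(z)-g_Q(-z)$ approximates $z1_Q$ in $L^1$ with an error of the same order, and $|[z]_Q|\le|z|$.

Let $Q^*$ be the cube of side $1/(4m)$ centered at $0$. The Fourier coefficients $\chi_k$ of $1_{Q^*}$ are nonzero for $|k|_\infty\le2m$. By the normal equations,
\[
T_v=\sum_{|k|_\infty,|l|_\infty\le m}\Gamma_{lk}\,\hat{(v1_{Q^0})}(k)\,e_l ,
\]
where $\Gamma$ is the inverse Gram matrix of the $e_k$ in $L^2(Q^0)$. Lemma \ref{lem:local}(a) with $Q=\T^d$ gives $|\Gamma_{lk}|\le\Lambda^C$.

Take $\kappa=m+1$. A Fourier layer can form any sum of terms $\operatorname{Re}(\lambda\,\hat z(k)e_k)$, where $\lambda$ is complex, $z$ is a channel and $|k|_\infty\le m$. It can also copy nonnegative channels unchanged. We construct five layers, with $\Vert v\Vert\le\Lambda$ throughout.
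\begin{enumerate}[1.]
\item The first layer computes $\sigma(v)$ and $\sigma(-v)$. Using its biases, it also computes the summands of $D_Q$ for $Q\in\{Q^0,Q^+,Q^-,Q^*\}$. These channels are copied to later layers.
\item The second computes $g_{Q^0}(\pm v)$. Their difference $v^0=[v]_{Q^0}$ satisfies $|\hat{v^0}(k)|\le\Lambda$ and $|\hat{v^0}(k)-\hat{(v1_{Q^0})}(k)|\le C\Lambda^2M^{-1/5}$.
\item For each $|k|_\infty\le m$, the third applies $g_{Q^*}$ to $\pm\operatorname{Re}(\hat{v^0}(k)e_k)$ and $\pm\operatorname{Im}(\hat{v^0}(k)e_k)$. A complex linear combination $z_k$ of these four channels approximates $\hat{v^0}(k)e_k1_{Q^*}$ in $L^1$. Hence
\[
\big|\hat z_k(l)-\chi_{l-k}\,\hat{(v1_{Q^0})}(k)\big|\le C\Lambda^2M^{-1/5}.
\]
\item The fourth forms $\tilde T=\operatorname{Re}\sum_{k,l}\Gamma_{lk}\,\chi_{l-k}^{-1}\,\hat z_k(l)\,e_l$, so that $\Vert\tilde T-T_v\Vert_{L^\infty}\le\Lambda^CM^{-1/5}$. It outputs the two channels $g_{Q^\pm}(v-\tilde T-b)$. Since $\Vert v-\tilde T-b\Vert\le\Lambda^C$, the bound \eqref{eq:gate} shows that their integrals are within $\Lambda^CM^{-1/5}$ of the two integrals in \eqref{eq:readout}.
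\item The fifth uses the zero mode to form the constant
\[
y=c+\beta\int g_{Q^+}(v-\tilde T-b)-\beta\int g_{Q^-}(v-\tilde T-b).
\]
It outputs $\sigma(y+1)$, $\sigma(y-1)$ and $\sigma(1)$, which the projection combines to $\clip_1(y)$.
\end{enumerate}
The width depends only on $d$ and $m$, and the output lies in $[-1,1]$ for every input. The total error is at most $\Lambda^CM^{-1/5}$, and all weights are at most $\Lambda^C+M$, with $C$ independent of $M$. Choosing $M=\Lambda^{5C+5}$ completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Bar} A.~R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. \emph{IEEE Trans. Inform. Theory}, 39:930--945, 1993.
\bibitem{BHLM} P.~L. Bartlett, N.~Harvey, C.~Liaw, and A.~Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.}, 20(63), 2019.
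\bibitem{CWW} Z.~Cheng, L.-L. Wang, and Z.~Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.}, 156:311--348, 2011.
\bibitem{DM} L.~van den Dries and C.~Miller. On the real exponential field with restricted analytic functions. \emph{Israel J. Math.}, 85:19--56, 1994.
\bibitem{GV} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, pages 211--250. Kluwer, 2004.
\bibitem{GE} K.-G. Grosse-Erdmann. Universal families and hypercyclic operators. \emph{Bull. Amer. Math. Soc.}, 36:345--381, 1999.
\bibitem{HSY} B.~R. Hunt, T.~Sauer, and J.~A. Yorke. Prevalence: a translation-invariant ``almost every'' on infinite-dimensional spaces. \emph{Bull. Amer. Math. Soc.}, 27:217--238, 1992.
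\bibitem{KM} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54:169--176, 1997.
\bibitem{KLM} N.~Kovachki, S.~Lanthaler, and S.~Mishra. On universal approximation and error bounds for Fourier neural operators. \emph{J. Mach. Learn. Res.}, 22(290), 2021.
\bibitem{Kra} A.~Kratsios, G.~Cousins, H.~S\'aez de Oc\'ariz Borde, B.~J. Kim, and S.~Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097, 2026.
\bibitem{Lan} S.~Lanthaler. Operator learning of Lipschitz operators: an information-theoretic perspective. arXiv:2406.18794, 2024.
\bibitem{LLS} S.~Lanthaler, Z.~Li, and A.~M. Stuart. Nonlocality and nonlinearity implies universality in operator learning. arXiv:2304.13221, 2023.
\bibitem{LS} S.~Lanthaler and A.~M. Stuart. The parametric complexity of operator learning. arXiv:2306.15924, 2023.
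\bibitem{Li} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, and A.~Anandkumar. Fourier neural operator for parametric partial differential equations. In \emph{ICLR}, 2021.
\bibitem{LiuShen} R.~Liu and J.~Shen. Uniform approximation for operator learning on compact sets. arXiv:2610.11709, 2026.
\bibitem{MP} V.~Maiorov and A.~Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing}, 25:81--91, 1999.
\bibitem{PS} P.~C. Petersen and A.~Sepliarskaia. VC dimensions of group convolutional neural networks. arXiv:2212.09507, 2022.
\bibitem{SSZ} C.~Schwab, A.~Stein, and J.~Zech. Deep operator network approximation rates for Lipschitz operators. arXiv:2307.09835, 2023.
\bibitem{Sz} G.~Szeg\H{o}. \emph{Orthogonal Polynomials}. Amer. Math. Soc., 4th edition, 1975.
\bibitem{War} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
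\bibitem{Yar} D.~Yarotsky. Elementary superexpressive activations. In \emph{ICML}, 2021.
\end{thebibliography}

\end{document}
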